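# Dual-Based Weight Selection for Approximate Linear Programming at Every Smoothing Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds for Approximate Linear Programming (ALP) favor state-relevance weights that equal the discounted occupancy measure of the policy they induce. Li et al. (2026) compute such weights from the ALP dual and prove geometric convergence when a sensitivity parameter $\kappa$ is below one, which requires heavy smoothing of the policy. We remove this requirement. For the same policy generator and arbitrary smoothing parameters, a branching weight update converges geometrically to self-consistent weights from any starting point. For $\kappa\ge1$, it reaches occupancy mismatch $\delta$ with $((1+\kappa)/\delta)^{O(\kappa)}$ dual solves and occupancy computations, regardless of the numbers of states, actions, and basis functions. The order of the exponent is optimal in a query model, and $O(\log(1/\delta))$ evaluations suffice for almost every initial distribution. We also prove that the original update contracts under a strictly weaker condition, whose constant is sharp and which has no horizon factor when the target policy has full support. Finally, allowing a small optimality gap gives a bound free of any condition number of the ALP.

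## 1. Introduction

Approximate Linear Programming (ALP) makes large Markov decision processes (MDPs) tractable by restricting the value function to the span of a few basis functions (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). Its solution depends on the *state-relevance weights* in the objective. The bounds of de Farias and Van Roy (2003) suggest weights that are *self-consistent*, meaning equal to the discounted occupancy of the policy they produce.

Finding these weights is a fixed-point problem. Le Tallec and Weber (2004) iterate on greedy policies, and de Farias and Weber (2008) prove existence for a family of fixed-point equations. Neither work proves convergence. Pakiman et al. (2025) adapt the weights implicitly, without seeking self-consistency. The closest work is Li et al. (2026), whose Dual Iterative Algorithm (DIA) builds a smoothed policy from the dual solution. To our knowledge, their Theorem 2 is the only global convergence result for this problem.

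That theorem requires both smoothing parameters to grow with the effective horizon and with a condition number of the dual. As we show in Section 2, a prespecified target policy must then receive substantial weight at every state, whatever the dual recommends. Similar high-temperature conditions appear in mean-field games (Cui and Koeppl 2021). General fixed-point methods (Scarf 1967) need no contraction, but their worst-case cost is exponential in the dimension (Hirsch et al. 1989).

*Contributions.* We keep the policy generator of Li et al. (2026), and hence their fixed points, and extend their convergence theorem in four ways.

1. DIA itself converges under a strictly weaker condition with a sharp constant (Theorem 1 and Proposition 1). The temperature term in the condition shrinks by a factor equal to the effective horizon.
2. A branching update converges with no condition on the smoothing parameters (Theorem 2, our main result). It approximates all self-consistent weights, with a number of evaluations that does not depend on the dimension.
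3. If a small dual optimality gap is allowed, the condition number also disappears from the bound (Theorem 3).
4. The exponent in Theorem 2 has the optimal order, and the exact-dual problem over occupancy measures is PPAD-hard at every fixed smoothing level (Theorem 4).

The main new tool is a dimension-free covering of the occupancy measures generated by nearby dual vectors. We use it recursively, as coverings are used to construct exponential attractors (Efendiev et al. 2000) and in subdivision algorithms (Dellnitz and Hohmann 1997).

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Description

Consider an MDP with finite state space $\mathcal S$, finite action sets $\mathcal A(x)$, costs $g(x,a)$, transitions $P(y\mid x,a)$, discount factor $\alpha\in(0,1)$, and initial distribution $\nu$. Let $\mathcal N$ be the set of state-action pairs and $H=1/(1-\alpha)$ the effective horizon. A stationary randomized policy $\pi$ has transition matrix $P_\pi$ and occupancy
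$$\mu_\pi^\top=(1-\alpha)\nu^\top(I-\alpha P_\pi)^{-1}.$$
These vectors form a polytope $\mathcal M$ in the probability simplex $\Delta(\mathcal S)$. Distances are in the $1$-norm unless stated otherwise.

The basis matrix $\Phi$ has $K$ linearly independent columns, the first equal to one. Let $A_{(x,a),y}=\mathbf 1\{y=x\}-\alpha P(y\mid x,a)$. For weights $c\in\Delta(\mathcal S)$, the ALP maximizes $c^\top\Phi r$ subject to $A\Phi r\le g$. Its dual is
$$z(c)=\min\{g^\top\lambda:\ (A\Phi)^\top\lambda=\Phi^\top c,\ \lambda\ge0\}.\tag{dALP}$$
This program is always feasible, and every feasible $\lambda$ has total mass $H$. Let $\bar\lambda(c)$ be its optimal solution of minimum Euclidean norm. By Li et al. (2026, proof of Lemma 1), $\bar\lambda$ is continuous and piecewise affine on $\Delta(\mathcal S)$, with finitely many polyhedral pieces.

Fix $\tau,\epsilon>0$ and a target policy $q$. With $s_x=\sum_a\lambda(x,a)$, the policy that Li et al. (2026) generate from $\lambda$ is
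$$\pi_\lambda(a\mid x)=\omega_x\sigma_x(a)+(1-\omega_x)q(a\mid x),\qquad \omega_x=\frac{s_x}{s_x+\epsilon},\qquad \sigma_x(a)=\frac{e^{\lambda(x,a)/\tau}}{\sum_b e^{\lambda(x,b)/\tau}}.\tag{1}$$
Write $\pi_c=\pi_{\bar\lambda(c)}$ and define
$$F(c)=\mu_{\pi_c},\qquad R(c)=\|F(c)-c\|_1,\qquad \mathcal C^\star=\{c:R(c)=0\}.$$
We call $R(c)$ the *occupancy mismatch*. The set $\mathcal C^\star\subseteq\mathcal M$ of self-consistent weights is nonempty by Brouwer's theorem.

Let the domain $\mathcal C$ be either $\Delta(\mathcal S)$ or $\mathcal M$. Our upper bounds hold for both choices. Let $L_d$ be a Lipschitz constant of $\bar\lambda$ on $\mathcal C$, and set
$$\kappa=\alpha HL_d\Big(\frac1{2\tau}+\frac2\epsilon\Big).\tag{2}$$
DIA iterates $T_\eta(c)=(1-\eta)c+\eta F(c)$ with $\eta\in(0,1]$. Li et al. (2026, Theorem 2) take $\mathcal C=\Delta(\mathcal S)$ and assume a smoothing condition equivalent to $\kappa<1$. They conclude that $T_\eta$ is a contraction with modulus $1-\eta+\eta\kappa$.

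Their condition is restrictive for every basis with $K\ge2$. Take $\psi$ in the span of $\Phi$ with maximum $1$ and minimum $-1$, and let $c,c'$ be point masses at a maximizer and a minimizer. Dual feasibility gives
$$2=(\bar\lambda(c)-\bar\lambda(c'))^\top A\psi\le2(1+\alpha)L_d.$$
Thus $\kappa<1$ forces $\epsilon>2\alpha H/(1+\alpha)$. Since $s_x\le H$, the target policy has weight $1-\omega_x>2\alpha/(1+3\alpha)$ at every state. For $\alpha$ near one, this lower bound is about one half.

## 3. Branching Selection of State-Relevance Weights

Our procedure, Branching DIA (BDIA), maintains a list of weight vectors. It perturbs their dual solutions at frequently visited states and actions, and keeps the resulting occupancies whose mismatch is small.

*Policy Generation.* For $\theta\in\mathbb R^{\mathcal S\cup\mathcal N}$, let $G(\theta)\in\mathcal M$ be the occupancy of the policy $\omega_x\sigma_x+(1-\omega_x)q(\cdot\mid x)$, where now
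$$\omega_x=\frac{\max\{\theta_x,0\}}{1+\max\{\theta_x,0\}},\qquad \sigma_x(a)=\frac{e^{\theta_{x,a}}}{\sum_be^{\theta_{x,b}}}.$$
Define the linear map $\theta(\lambda)$ by $\theta_x=s_x/\epsilon$ and $\theta_{x,a}=\lambda(x,a)/\tau$, and put $\theta_c=\theta(\bar\lambda(c))$. Then $F(c)=G(\theta_c)$, and for $c,c'\in\mathcal C$,
$$\|\theta_c-\theta_{c'}\|_1\le L_d\Big(\frac1\tau+\frac1\epsilon\Big)\|c-c'\|_1\le\frac{2\kappa}{\alpha H}\|c-c'\|_1.\tag{3}$$

At a point $\theta$, give the coordinates the scores
$$w_x(\theta)=\tfrac12G(\theta)(x),\qquad w_{x,a}(\theta)=\tfrac12G(\theta)(x)\,\sigma_x(a).$$
The scores sum to one. Rank the coordinates by decreasing score, breaking ties in a fixed order.

Fix a step $h>0$. For integers $k,t\ge1$, a *$(k,t)$-move* selects $k$ distinct coordinates of rank at most $k2^t$ and changes each by $+th$ or $-th$. Its *cost* is $kt$. Ranks are recomputed after each move. For $n\ge0$, let $\mathcal T(\theta,h,n)$ be the set of points reached from $\theta$ by move sequences of total cost at most $n$, including the empty sequence. All these points lie within $nh$ of $\theta$.

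*Weight-Update Rule.* Algorithm 1 applies these moves at a scale that halves in each iteration. If $128\kappa<1$, no move is affordable and it reduces to DIA with $\eta=1$.

> **Algorithm 1 (BDIA).** Choose $c^{(0)}\in\mathcal C$ and set $\mathcal L_0=\{c^{(0)}\}$. For $m=0,1,\ldots$, put $\rho_m=2^{-m-1}$ and $h_m=\rho_m/(16\alpha H)$, and do the following.
>
> 1. *Branch.* Form the candidates $G(\theta)$ for all $c\in\mathcal L_m$ and $\theta\in\mathcal T(\theta_c,h_m,128\kappa)$.
> 2. *Prune.* Delete each candidate whose mismatch exceeds $(1+\kappa)\rho_m$.
> 3. *Merge.* Let $\mathcal L_{m+1}$ be an inclusion-maximal set of surviving candidates with pairwise distances greater than $\rho_m$.
> 4. *Report.* Let $c^{(m+1)}$ be a member of $\mathcal L_{m+1}$ nearest to $c^{(m)}$.

An *evaluation* is one computation of $\bar\lambda(c)$ or of an occupancy measure. These are the two operations in a DIA iteration.

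## 4. Convergence and Complexity Analysis

Section 4.1 analyzes DIA and BDIA. Section 4.2 gives a guarantee that does not involve $L_d$.

### 4.1. Convergence

We need two lemmas. The first bounds the response of the occupancy to a change of policy. Part (a) is standard. Part (b) has no horizon factor, and is related to the entrywise perturbation bounds of O'Cinneide (1993) and Thiede et al. (2015).

For a direction $v$ with $\sum_av(x,a)=0$ at every state, let $D\mu_\pi[v]$ be the derivative of $\mu_\pi$ along $v$. It is linear in $v$. Write $\operatorname{osc}$ for the maximum minus the minimum.

**Lemma 1 (Occupancy Stability).**

(a) *For any policies $\pi,\pi'$,*
$$\|\mu_\pi-\mu_{\pi'}\|_1\le\alpha H\sum_x\mu_\pi(x)\|\pi(\cdot\mid x)-\pi'(\cdot\mid x)\|_1.$$
*Likewise, $\|D\mu_\pi[v]\|_1\le\alpha H\sum_x\mu_\pi(x)\|v(x,\cdot)\|_1$.*

(b) *If $v(x,a)=\pi(a\mid x)u(x,a)$, then $\|D\mu_\pi[v]\|_1\le\frac\alpha2\sum_x\operatorname{osc}u(x,\cdot)$.*

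*Proof of Lemma 1.* Part (a) follows from the identity
$$(\mu_\pi-\mu_{\pi'})^\top=\alpha\mu_\pi^\top(P_\pi-P_{\pi'})(I-\alpha P_{\pi'})^{-1}$$
and its differential form, since the inverse is nonnegative with row sums $H$.

For (b), linearity lets us assume that $v$ is supported on one state $x$. Run the MDP from $\nu$. In each period, after drawing the action and before the transition, stop with probability $1-\alpha$. The final state has law $\mu_\pi$.

Let $k_a\ge1-\alpha$ be the probability of stopping before the next return to $x$, given that $a$ is drawn at $x$. Conditional on this event, the final state is $x$ with probability $(1-\alpha)/k_a\ge1-\alpha$. Its conditional law is therefore $(1-\alpha)\mathbf 1_x+\alpha\xi_a$ for a probability vector $\xi_a$. Summing over the number of returns gives
$$\mu_\pi=\mu^0+p\Big[(1-\alpha)\mathbf 1_x+\alpha\sum_a\tilde\pi_a\xi_a\Big],\qquad \tilde\pi_a=\frac{\pi(a\mid x)k_a}{\sum_b\pi(b\mid x)k_b}.$$
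Here $p$ is the probability of visiting $x$, and $\mu^0$ is the contribution of paths that never do. None of $p,\mu^0,k_a,\xi_a$ depends on $\pi(\cdot\mid x)$.

Along $v$, the derivative of $\tilde\pi_a$ is $\tilde\pi_a(u(x,a)-\bar u)$, where $\bar u=\sum_b\tilde\pi_bu(x,b)$. Hence
$$\|D\mu_\pi[v]\|_1\le\alpha\sum_a\tilde\pi_a|u(x,a)-\bar u|.$$
A mean absolute deviation is at most half the range, which proves (b). $\blacksquare$

The second lemma shows that a bounded number of move sequences reproduces the effect of every nearby parameter vector.

**Lemma 2 (Dimension-Free Covering).** *Let $h>0$ and $n\ge0$.*

(a) *From any point there are at most $32^n$ move sequences of cost at most $n$.*

(b) *For all $\theta,\theta'$,*
$$\|G(\theta)-G(\theta')\|_1\le E(\theta,\theta'):=4\alpha H\sum_iw_i(\theta)\big(e^{|\theta_i-\theta_i'|}-1\big).$$

(c) *If $\|\theta'-\theta^0\|_1\le nh$, some $\theta\in\mathcal T(\theta^0,h,n)$ satisfies $\|G(\theta)-G(\theta')\|_1\le16\alpha Hh$. If $h\le1/4$, it also satisfies $E(\theta,\theta')\le16\alpha Hh$.*

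*Proof of Lemma 2.* (a) Costs are integers, so we may assume $n$ is an integer. The case $n=0$ is immediate. The number of $(k,t)$-moves is at most $\binom{k2^t}{k}2^k\le(e2^{t+1})^k$. Splitting on the first move and using induction, the number of sequences for $n\ge1$ is at most
$$1+32^n\sum_{t,k\ge1}(2e\,16^{-t})^k\le1+32^n\sum_{t\ge1}4e\,16^{-t}\le1+\tfrac34\,32^n\le32^n.$$

(b) Let $d_i=|\theta_i-\theta_i'|$. At state $x$, the two policies differ by
$$\omega_x'(\sigma_x-\sigma_x')+(\omega_x-\omega_x')(\sigma_x-q(\cdot\mid x)).$$
The second term has norm at most $2d_x\le2(e^{d_x}-1)$. For the first, put $y_a=\sigma_x(a)e^{\theta'_{x,a}-\theta_{x,a}}$, so that $\sigma_x'=y/\|y\|_1$. Then
$$\|\sigma_x-\sigma_x'\|_1\le\|\sigma_x-y\|_1+\big|\|y\|_1-1\big|\le2\sum_a\sigma_x(a)(e^{d_{x,a}}-1).$$
Lemma 1(a) gives the claim.

(c) Call a $(k,t)$-move *correct* if each selected coordinate is at least $th$ away from its value in $\theta'$ and moves toward that value. A correct move reduces the distance to $\theta'$ by exactly $kth$. Starting at $\theta^0$, make correct moves until none is available. Their total cost is at most $n$, so the process ends at some $\theta\in\mathcal T(\theta^0,h,n)$.

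Fix $t\ge1$ and list the coordinates with $d_i\ge th$ in order of their rank at $\theta$. The $k$th of them has rank greater than $k2^t$, because otherwise a correct $(k,t)$-move would exist. Its score is therefore at most the average score over ranks $(k-1)2^t+1,\ldots,k2^t$. These blocks of ranks are disjoint, so
$$\sum_{i:\,d_i\ge th}w_i(\theta)\le2^{-t}.$$
This also holds for $t=0$. If $h\le1/4$, it follows that
$$\sum_iw_i(\theta)(e^{d_i}-1)\le\sum_{t\ge0}2^{-t}\big(e^{(t+1)h}-e^{th}\big)=\frac{e^h-1}{1-e^h/2}\le4h.$$
Thus $E(\theta,\theta')\le16\alpha Hh$, and (b) applies. If $h>1/4$, Lemma 1(a) directly gives $\|G(\theta)-G(\theta')\|_1\le2\alpha H\le16\alpha Hh$. $\blacksquare$

We first apply Lemma 1 to the unmodified DIA. Let $q_{\min}=\min_{(x,a)\in\mathcal N}q(a\mid x)$ and
$$\hat\kappa=\alpha L_d\Big(\frac1{2\tau}+\frac1{\epsilon\max\{1-\alpha,\,2q_{\min}\}}\Big).$$
Relative to (2), the first term is smaller by the factor $H$, and the second by the factor $\max\{2,4q_{\min}H\}$.

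**Theorem 1 (Contraction Threshold).** *The map $F$ is $\hat\kappa$-Lipschitz on $\mathcal C$. If $\hat\kappa<1$, there is a unique self-consistent vector $c^\star$, and the DIA iterates from any $c^{(0)}\in\mathcal C$ satisfy*
$$\|c^{(m)}-c^\star\|_1\le(1-\eta+\eta\hat\kappa)^m\|c^{(0)}-c^\star\|_1.$$

*Proof of Theorem 1.* Move $\lambda$ along the segment from $\bar\lambda(c)$ to $\bar\lambda(c')$ with velocity $\dot\lambda=\bar\lambda(c')-\bar\lambda(c)$. Total mass is constant, so $|\dot s_x|\le\|\dot\lambda\|_1/2$ for each $x$. The velocity of $\pi=\pi_\lambda$ is $v^1+v^2$, where
$$v^1(x,a)=\frac{\omega_x\sigma_x(a)}\tau\Big(\dot\lambda(x,a)-\sum_b\sigma_x(b)\dot\lambda(x,b)\Big),\qquad v^2(x,a)=\frac{\epsilon\dot s_x\,(\sigma_x(a)-q(a\mid x))}{(s_x+\epsilon)^2}.$$

At a fixed state, the centered velocities in $v^1$ lie in an interval that contains zero and has length at most $\|\dot\lambda(x,\cdot)\|_1$. Since $0\le\omega_x\sigma_x(a)\le\pi(a\mid x)$, we can write $v^1=\pi u$ with $\operatorname{osc}u(x,\cdot)\le\|\dot\lambda(x,\cdot)\|_1/\tau$. By Lemma 1(b),
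$$\|D\mu_\pi[v^1]\|_1\le\frac{\alpha}{2\tau}\|\dot\lambda\|_1.$$

Next, $\|v^2(x,\cdot)\|_1\le2|\dot s_x|/\epsilon\le\|\dot\lambda\|_1/\epsilon$. Lemma 1(a) gives $\|D\mu_\pi[v^2]\|_1\le\alpha H\|\dot\lambda\|_1/\epsilon$. If $q_{\min}>0$, the ratio
$$\frac{v^2(x,a)}{\pi(a\mid x)}=\dot s_x\Big(\frac{\sigma_x(a)}{s_x\sigma_x(a)+\epsilon q(a\mid x)}-\frac1{s_x+\epsilon}\Big)$$
has oscillation at most $|\dot s_x|/(\epsilon q_{\min})$ over $a$. Lemma 1(b) then also gives $\|D\mu_\pi[v^2]\|_1\le\alpha\|\dot\lambda\|_1/(2\epsilon q_{\min})$.

Integrating along the segment and using $\|\dot\lambda\|_1\le L_d\|c-c'\|_1$ proves the Lipschitz bound. The remaining claims follow from Banach's theorem applied to $T_\eta$. $\blacksquare$

The constant one in this threshold cannot be increased.

**Proposition 1 (Sharpness).** *For every $\kappa_0>1$, there is a five-state instance with $K=2$, $\mathcal C=\Delta(\mathcal S)$, and $\hat\kappa<\kappa_0$ that has at least three self-consistent vectors.*

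*Proof of Proposition 1.* Let $\alpha>1/2$ and let $q$ be uniform. The initial state $x$ has two actions $\pm$, leading to states $z^\pm$. Each $z^\pm$ has one action, leading to an absorbing single-action state $y^\pm$. Costs are zero at $x$ and one elsewhere. The nonconstant basis function is $\psi(x)=0$, $\psi(z^\pm)=\mp1$, $\psi(y^\pm)=\pm1$.

Put $b=\psi^\top c\in[-1,1]$. The unique zero-cost dual solution is $\lambda(x,\pm)=(H\pm b/\alpha)/2$. Hence we may take $L_d=1/\alpha$, and $\hat\kappa=1/(2\tau)+1/\epsilon$. The vector $F(c)$ depends only on $b$, with
$$\psi^\top F(c)=\alpha(2\alpha-1)\frac H{H+\epsilon}\tanh\frac b{2\alpha\tau}.$$
Each fixed point of this scalar map yields a distinct fixed point of $F$.

Choose $\tau<1/2$ and $\epsilon$ with $\hat\kappa<\kappa_0$. As $\alpha\to1$, the slope at $b=0$ tends to $1/(2\tau)>1$. The map is odd and is below one at $b=1$, so for $\alpha$ near one it has three fixed points. $\blacksquare$

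The same family illustrates the gain in Theorem 1. For $\tau=1$ and $\epsilon=4$, we have $\hat\kappa=3/4$ while $\kappa=H$. DIA therefore contracts for all $\alpha>1/2$, although the target weight $4/(H+4)$ at $x$ tends to zero.

Uniqueness can thus fail beyond the threshold, but our main result shows that convergence can be retained. Call an instance *regular* if $\mathcal C^\star$ is finite and $\operatorname{dist}(c,\mathcal C^\star)\le BR(c)$ on $\mathcal C$ for some $B<\infty$.

**Theorem 2 (Convergence at Every Smoothing Level).** *For all $\tau,\epsilon>0$, all $q$ and $\nu$, and every $c^{(0)}\in\mathcal C$, BDIA has the following properties.*

(a) *For $m\ge1$, every $c\in\mathcal L_m$ has $R(c)\le(1+\kappa)2^{-m}$, and every self-consistent vector is within $2^{1-m}$ of $\mathcal L_m$.*

(b) *There are $c^\star\in\mathcal C^\star$ and instance-dependent constants $B'<\infty$ and $\beta\in(0,1]$ such that $\|c^{(m)}-c^\star\|_1\le B'2^{-\beta m}$.*

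(c) *The first $m$ iterations use at most $1+3m\,2^{640\kappa m}$ evaluations. For $\kappa\ge1$ and $\delta\in(0,1)$, mismatch at most $\delta$ is therefore reached within $((1+\kappa)/\delta)^{O(\kappa)}$ evaluations, with an absolute implied constant.*

(d) *On a regular instance, (b) holds with $\beta=1$ and the number of evaluations per iteration is bounded. Hence $O(\log(1/\delta))$ evaluations suffice as $\delta\to0$, with an instance-dependent constant. Every instance with $\hat\kappa<1$ is regular. For any fixed values of the other data, the instance is regular for Lebesgue-almost every $\nu$.*

*Proof of Theorem 2.* (a) Pruning enforces the mismatch bound. We prove the covering claim by induction. It holds for $m=0$ because $\mathcal C$ has diameter at most two.

Suppose $c\in\mathcal L_m$ is within $2^{1-m}=4\rho_m$ of $c^\star\in\mathcal C^\star$. By (3), $\|\theta_c-\theta_{c^\star}\|_1\le128\kappa h_m$. Lemma 2(c) supplies a candidate $c'$ within $\rho_m$ of $G(\theta_{c^\star})=c^\star$. Since $F$ is $\hat\kappa$-Lipschitz and $\hat\kappa\le\kappa$, we have $R(c')\le(1+\kappa)\rho_m$, so $c'$ survives pruning. By maximality, some member of $\mathcal L_{m+1}$ is within $\rho_m$ of $c'$, and hence within $2^{-m}$ of $c^\star$. In particular, the lists are never empty.

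(b) On each polyhedral piece of $\bar\lambda$, the map $F$ is the restriction of a real-analytic map. Thus $R$ is continuous and subanalytic on $\Delta(\mathcal S)$. For such a function on a compact domain, the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4) bounds the distance to its zero set:
$$\operatorname{dist}(c,\mathcal C^\star)\le BR(c)^\beta\quad\text{for some }B<\infty,\ \beta\in(0,1].\tag{4}$$
For $m\ge1$, part (a) and (4) place $c^{(m)}$ within $B(1+\kappa)2^{-\beta m}$ of a self-consistent vector. That vector is within $2^{-m}$ of $\mathcal L_{m+1}$. The reporting rule then gives
$$\|c^{(m+1)}-c^{(m)}\|_1\le\big(B(1+\kappa)+1\big)2^{-\beta m}.$$
Summing proves convergence at the stated rate. The limit has zero mismatch by (a).

(c) By Lemma 2(a), iteration $j$ creates at most $2^{640\kappa(j+1)}$ candidates. Each needs three evaluations: the candidate itself, its dual solution, and its image under $F$. One more evaluation gives $\bar\lambda(c^{(0)})$. For the second claim, take $m=\lceil\log_2((1+\kappa)/\delta)\rceil$.

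(d) Regularity gives (4) on $\mathcal C$ with $\beta=1$. For $m\ge1$, each $c\in\mathcal L_m$ is then within $2B(1+\kappa)\rho_m$ of some $c^\star\in\mathcal C^\star$. By (3), every $\theta$ generated from $c$ satisfies
$$\|\theta-\theta_{c^\star}\|_1\le n'\,\frac{h_m}2,\qquad n'=256\kappa+128\kappa B(1+\kappa).$$
Apply Lemma 2 at each $\theta_{c^\star}$ with step $h_m/2$ and budget $n'$. All candidates lie in at most $|\mathcal C^\star|32^{n'}$ balls of radius $\rho_m/2$. Each ball contains at most one member of $\mathcal L_{m+1}$. The list sizes, and hence the evaluations per iteration, are bounded independently of $m$.

If $\hat\kappa<1$, Theorem 1 gives $\|c-c^\star\|_1\le R(c)/(1-\hat\kappa)$, so the instance is regular.

For the last claim, we adapt the regular-value argument of Debreu (1970). Assume $|\mathcal S|\ge2$, since the other case is trivial, and define
$$\Psi(c)=H(I-\alpha P_{\pi_c}^\top)c.$$
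This Lipschitz map sends $\Delta(\mathcal S)$ into its affine hull and does not depend on $\nu$. We have $\Psi(c)-\nu=H(I-\alpha P_{\pi_c}^\top)(c-F(c))$. Consequently,
$$\mathcal C^\star=\Psi^{-1}(\nu),\qquad\|\Psi(c)-\nu\|_1\le2HR(c).$$

Let $Z$ consist of the relative boundary of $\Delta(\mathcal S)$, the points where $\Psi$ is not differentiable, and the points where its derivative is singular. The first two sets are null (the second by Rademacher's theorem), so their Lipschitz images are null. The image of the third is null by the area formula.

Suppose $\nu\notin\Psi(Z)$. Then $\Psi$ has an invertible derivative at each $c^\star\in\mathcal C^\star$, so $R(c)$ is at least a positive multiple of $\|c-c^\star\|_1$ near $c^\star$. The compact set $\mathcal C^\star$ consists of isolated points and is therefore finite. Outside these finitely many open neighborhoods, $R$ is bounded away from zero. The instance is regular. $\blacksquare$

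### 4.2. An Instance-Independent Guarantee

Theorem 2(c) depends on the ALP through $L_d$. This dependence disappears if the policy may be generated from a nearly optimal dual solution. We normalize $0\le g\le1$, which leaves the optimal dual solutions unchanged. The proof combines Lemma 2 with one convex test per covering point, a pattern used for Nash equilibria by Barman (2015).

**Theorem 3 (Nearly Optimal Duals).** *Let $\tau,\epsilon>0$, $\delta\in(0,1)$, and $n=96H^2(1/\tau+1/\epsilon)/\delta^2$. For every MDP and basis, at most $32^n$ occupancy computations and $2\cdot32^n$ convex programs produce weights $c\in\Delta(\mathcal S)$ and a corresponding feasible solution $\lambda$ of (dALP) such that*
$$\|c-\mu_{\pi_\lambda}\|_1\le\delta,\qquad(1-\alpha)\big(g^\top\lambda-z(c)\big)\le\delta.$$

*Proof of Theorem 3.* Put $M=2/\delta$, $\rho=\delta^2/6$, and $h=\rho/(16H)\le1/4$. Let $W$ be the polytope of pairs $(c,\lambda)$ with $c\in\Delta(\mathcal S)$ and $\lambda$ dual feasible for $c$. For $b\in\Delta(\mathcal S)$, define
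$$V_b(c,\lambda)=(1-\alpha)g^\top\lambda+M\|c-b\|_1,\qquad V_b^*=\min_WV_b.$$
Both quantities are $M$-Lipschitz in $b$, and $V_b^*\le(1-\alpha)z(b)\le1$.

For each $\theta\in\mathcal T(0,h,n)$, compute $b=G(\theta)$ and $V_b^*$. Then search for $(c,\lambda)\in W$ satisfying the convex constraints
$$V_b(c,\lambda)\le V_b^*+2M\rho,\qquad E(\theta,\theta(\lambda))\le\rho.\tag{5}$$

We first show that some search succeeds. The correspondence $(c,\lambda)\mapsto\arg\min_WV_{G(\theta(\lambda))}$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(c',\lambda')$. Put $b'=G(\theta(\lambda'))$. Since $\|\theta(\lambda')\|_1=H(1/\tau+1/\epsilon)=nh$, Lemma 2 gives an enumerated $\theta$ with $\|b-b'\|_1\le E(\theta,\theta(\lambda'))\le\rho$. Then
$$V_b(c',\lambda')\le V_{b'}^*+M\rho\le V_b^*+2M\rho,$$
so $(c',\lambda')$ satisfies (5).

Now let $(c,\lambda)$ be any solution of (5). The first constraint gives $\|c-b\|_1\le1/M+2\rho$, and the second gives $\|b-\mu_{\pi_\lambda}\|_1\le\rho$. The mismatch is at most $1/M+3\rho\le\delta$. Finally, $V_b^*\le(1-\alpha)z(c)+M\|c-b\|_1$, so the normalized gap is at most $2M\rho\le\delta$. $\blacksquare$

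## 5. Computational Limits

In this section $\mathcal C=\mathcal M$. Weights must therefore be occupancy measures, and $L_d$ is measured on that set. DIA and BDIA remain in $\mathcal M$ when started there.

A *circuit* with input $p\in\mathbb R^d$ has gates $u_j=\max\{0,\ell_j(p,u_1,\ldots,u_{j-1})\}$ and outputs $f_i=o_i(p,u)$, where $\ell_j$ and $o_i$ are affine. Circuits express all compositions of affine maps, maxima, and minima. They thus express every continuous piecewise-affine map on a cube (Ovchinnikov 2002). Mehta (2014) showed how a parametric linear program can evaluate a circuit. We embed such a program in (dALP).

Take $\nu$ uniform on states $x_1,\ldots,x_d$, and take $q$ uniform. At $x_i$, action $\pm$ leads to $z_i^\pm$, which leads to the absorbing state $y_i^\pm$. All states other than the $x_i$ have one action. For $p\in[-1,1]^d$, let $c(p)$ be the occupancy of the policy $\pi(\pm\mid x_i)=(1\pm p_i)/2$:
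$$c(x_i)=\frac{1-\alpha}d,\qquad c(z_i^\pm)=\frac{\alpha(1-\alpha)(1\pm p_i)}{2d},\qquad c(y_i^\pm)=\frac{\alpha^2(1\pm p_i)}{2d}.$$
These vectors make up $\mathcal M$, and $\|c(p)-c(p')\|_1=\alpha\|p-p'\|_1/d$.

**Lemma 3 (Circuit Embedding).** *Let $f:[-1,1]^d\to[-1,1]^d$ be a $\Lambda$-Lipschitz circuit. One can add unreachable states and choose costs and a basis so that*
$$\bar\lambda(c(p))(x_i,\pm)=\frac{H(1\pm f_i(p))}{4d},$$
*the dual vanishes at the other reachable states, and $L_d=H(1+\Lambda)/(2\alpha)$ is a valid Lipschitz constant on $\mathcal M$. For rational data, the construction takes polynomial time.*

*Proof of Lemma 3.* Add absorbing states $U_j,V_j$ for each gate, and one more absorbing state $O$. For now, fix the dual variables at all $z_i^\pm$ and $y_i^\pm$ to zero.

Any equation $\sum_ea_e\lambda_e=b(p)$ in the remaining variables, with $b$ affine, is the dual constraint of some basis function $\psi$. To obtain the left side, set $\psi(x_i)=0$, $\psi(z_i^\pm)=-a_{(x_i,\pm)}/\alpha$, and $\psi(s)=Ha_s$ at each added state $s$. Then choose the values $\psi(y_i^\pm)$ so that $\psi^\top c(p)=b(p)$ for all $p$. This is possible because the functions $1\pm p_i$ span the affine functions.

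For a scale $\varsigma>0$, write $u_j=\lambda(U_j)/\varsigma$ and $v_j=\lambda(V_j)/\varsigma$. Impose
$$u_j-v_j=\ell_j(p,u),\qquad\lambda(x_i,\pm)=\frac{H(1\pm o_i(p,u))}{4d}.$$
The constant basis function adds $\lambda(O)=H/2-\varsigma\sum_j(u_j+v_j)$. Discard any linearly dependent basis functions, keeping the constant.

Let $u^*(p)$ be the true gate values and $v^*(p)$ their slacks. Choose $\varsigma$ small enough that they give $\lambda(O)\ge0$ on the whole cube, and that $\varsigma(u^*,v^*)$ is $H/(4d)$-Lipschitz. The resulting dual vector is feasible and $H(1+\Lambda)/(2d)$-Lipschitz in $p$. It remains to make it the unique optimum.

Let $a\ge1$ bound the absolute coefficients of the $\ell_j$, and put $\gamma=1/(4a)$. Give $U_j$ cost $\gamma^j$, and give $x_i,V_j,O$ cost zero. For a feasible $u$, let $D_j=|u_j-u_j^*|$. Since $u_j\ge\max\{0,\ell_j(p,u)\}$, we have $u_j-u_j^*\ge-a\sum_{k<j}D_k$. Hence $u_j-u_j^*\ge D_j-2a\sum_{k<j}D_k$, and
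$$\sum_j\gamma^j(u_j-u_j^*)\ge\Big(1-\frac{2a\gamma}{1-\gamma}\Big)\sum_j\gamma^jD_j\ge\frac13\sum_j\gamma^jD_j.$$
Thus $u^*$ is uniquely optimal, and it determines all other variables.

For each $p$, this restricted program has a basic optimal multiplier $r$, drawn from a finite set that does not depend on $p$. Give the states $z_i^\pm,y_i^\pm$ a cost larger than $\|A\Phi r\|_\infty$ for all these $r$. Their reduced costs are then positive, so their dual variables vanish in every optimum of the full program.

For rational data, gate values and their Lipschitz constants are at most exponential in a polynomial of the input length. So are the basic multipliers, by Cramer's rule. All constants can therefore be chosen in polynomial time. $\blacksquare$

With $s=H/(2d)$, substituting this dual solution into (1) gives
$$R(c(p))=\frac\alpha d\sum_{i=1}^d\big|T(f_i(p))-p_i\big|,\qquad T(t)=\frac s{s+\epsilon}\tanh\frac{st}{2\tau}.\tag{6}$$

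A *dual-query algorithm* knows $\alpha,\tau,\epsilon,q,\nu,L_d$ and the transitions among reachable states. It learns about costs and basis functions only by submitting $c\in\mathcal M$ and receiving $\bar\lambda(c)$ on the reachable states. DIA is such an algorithm. So is BDIA, after dropping the unreachable coordinates, which do not affect $G$.

We use two known results about finding $\xi$ with $\|\chi(\xi)-\xi\|_\infty\le\zeta$ for a map $\chi$ from $[-1,1]^d$ to itself.

- For each $d\ge3$ there are $\Lambda_d,b_d>0$ such that, for all small $\zeta$, every deterministic algorithm needs at least $b_d\zeta^{-(d-2)}$ evaluations on some map that is $\Lambda_d$-Lipschitz in the $\infty$-norm (Hirsch et al. 1989; see also Chen and Deng 2008).
- For $d=2$, the problem is PPAD-hard when $\chi$ is a rational circuit and $\zeta$ is given in binary (Mehta 2014, Theorem 14 and Section 5).

**Theorem 4 (Lower Bounds).** *Consider the problem of finding $c\in\mathcal M$ with $R(c)\le\delta$.*

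(a) *Let $\alpha=1/2$ and $\kappa=24d$ for an integer $d\ge3$. As $\delta\to0$, every deterministic dual-query algorithm needs $\Omega_\kappa\big(\delta^{-(\kappa/36-4/3)}\big)$ queries in the worst case.*

(b) *For any fixed rational $\alpha\in(0,1)$ and $\tau,\epsilon>0$, there is a constant $\delta>0$ for which the problem is PPAD-hard on explicitly given instances.*

*Proof of Theorem 4.* Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$. For a scale $a>0$ chosen below, put $\xi=\operatorname{clip}(p/a)$.

(a) Take $\epsilon=1/d$ and $\tau=1/(4d)$. Then $T(t)=\frac12\tanh2t$, and $|T(t)-t|\le\frac43|t|^3$. Set
$$a=\delta^{1/3},\qquad\gamma=\frac1{1+d\Lambda_d},\qquad\zeta=\frac{(4d+4)\delta^{2/3}}\gamma.$$
Given $\chi$, let $\tilde\chi$ be its piecewise-affine interpolant on a Freudenthal triangulation fine enough that $\|\tilde\chi-\chi\|_\infty\le\zeta/2$. One value of $\tilde\chi$ requires at most $d+1$ values of $\chi$. Its partial derivatives are difference quotients along grid edges, so it is $d\Lambda_d$-Lipschitz in the $1$-norm.

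Apply Lemma 3 to
$$f(p)=a\big[(1-\gamma)\xi+\gamma\tilde\chi(\xi)\big].$$
This map is $2$-Lipschitz, so $L_d=6$ and $\kappa=24d$. If $R(c(p))\le\delta$, then (6) and $|f_i|\le a$ imply $\|f(p)-p\|_\infty\le(2d+2)\delta$. Since $f(p)/a$ lies in the cube,
$$\gamma\|\tilde\chi(\xi)-\xi\|_\infty=\|f(p)/a-\xi\|_\infty\le\|f(p)-p\|_\infty/a\le\gamma\zeta/2.$$
Hence $\|\chi(\xi)-\xi\|_\infty\le\zeta$. Each dual query can be answered with $d+1$ evaluations of $\chi$. The algorithm therefore needs $\Omega_d(\delta^{-2(d-2)/3})$ queries, which is the stated bound.

(b) Take $d=2$, a rational $a\in(0,T(1)/2)$, and $\delta=\alpha a/2$. Given a circuit $\chi$ and a tolerance $\zeta$, apply Lemma 3 to
$$f(p)=\operatorname{clip}\big((\chi(\xi)-p/a)/\zeta\big).$$
If $R(c(p))\le\delta$, then $|T(f_i(p))-p_i|\le a$ for each $i$. Suppose $\chi_i(\xi)-p_i/a\ge\zeta$. Then $f_i(p)=1$, so $p_i\ge T(1)-a>a$. This makes $\chi_i(\xi)-p_i/a$ negative, a contradiction. The opposite sign is symmetric. Thus
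$$\|\chi(\xi)-\xi\|_\infty\le\|\chi(\xi)-p/a\|_\infty<\zeta.\qquad\blacksquare$$

Part (a) shows that the exponent $O(\kappa)$ in Theorem 2(c) cannot be replaced by $o(\kappa)$. Part (b) explains the form of Theorem 3, which permits both an optimality gap and weights outside $\mathcal M$. Removing both allowances makes the problem PPAD-hard.

## 6. Conclusion

Self-consistent weights for the dual-based policy can be computed at every smoothing level. The original iteration suffices when $\hat\kappa<1$, and uniqueness can fail just above that threshold. The branching update converges on both sides of it, with a dimension-free evaluation bound whose exponent has the optimal order.

These results assume exact evaluations, and the constants in Theorems 2 and 3 are too large to establish practical efficiency. The lower bounds concern weights in $\mathcal M$, and the matching exponent is proved at a fixed discount factor. It remains open whether $\kappa$ can be replaced by $\hat\kappa$ in the exponent of Theorem 2(c).
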